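# Removing Hölder constraints by a smooth change of variables: the exact number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible sets $D\subset\mathbb R^n$ given by nested constraints $\varphi_k(x_1,\dots,x_{k-1})\le x_k\le\psi_k(x_1,\dots,x_{k-1})$ with Hölder exponents $1>\beta_2\ge\dots\ge\beta_n>0$. We assume that a smooth function lies between $\varphi_k$ and $\psi_k$, as is the case when $\varphi_k<\psi_k$. We determine all pairs $(m,s)$, critical ones included, for which every such set is the image of $[0,1]^m$ under a map of smoothness $s$. Every such set is a $C^p$ image of a cube for each finite $p$, and we find the least dimension that suffices for the whole class. For a $C^1$ map, $n$ parameters suffice exactly when $\beta_n>1-1/n$. In contrast with the case of cubes, the critical Hölder exponent need not be attained.

**Keywords:** constrained global optimization, Hölder condition, smooth parametrization, space-filling surfaces, $\alpha$-dense curves

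## 1. Introduction

Consider the problem
$$\min_{x\in D}F(x), \tag{1}$$
where $n\ge2$ and $D=D_n$ is built from a compact interval $D_1$ by
$$D_k=\{(x,y):x\in D_{k-1},\ \varphi_k(x)\le y\le\psi_k(x)\},\qquad 2\le k\le n. \tag{2}$$

**Definition 1.** Let $1>\beta_2\ge\dots\ge\beta_n>0$. The set $D$ is a *cell of type* $(\beta_2,\dots,\beta_n)$ if $\varphi_k\le\psi_k$ are $\beta_k$-Hölder on $D_{k-1}$ for each $k$. It is *admissible* if there are $\sigma_k\in C^\infty(\mathbb R^{k-1})$ with $\varphi_k\le\sigma_k\le\psi_k$ on $D_{k-1}$. It is *strict* if $\varphi_k<\psi_k$ for all $k$.

Strict cells are admissible, by polynomial approximation. Rahal, Ziadi and Ellaia [12] studied problem (1) on cells, with this ordering of the exponents. Their six test regions are all admissible, with constant $\sigma_k$. They remove the constraints by the substitution
$$x_k=\varphi_k\cos^2\theta_k+\psi_k\sin^2\theta_k,$$
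a nested form of a device of Box [6], and then let the angles $\theta_k$ depend on one variable to obtain an $\alpha$-dense curve. The substitution passes the roughness of the constraints on to the objective: the guaranteed Hölder exponent is multiplied by $\beta_2\cdots\beta_n$.

We ask whether this loss is necessary. *How smooth can a map from an $m$-dimensional cube onto $D$ be?* The graphs bounding $D$ may be nowhere differentiable, so it is not clear that even a Lipschitz map exists.

Regular maps with unexpectedly large images go back to Whitney [16] and Kaufman [10]. Buczolich [7] constructed a Lipschitz image of a square whose boundary has dimension greater than one. Hajłasz and Tyson [9] proved that compact quasiconvex doubling spaces are Lipschitz images of cubes of large dimension. Balka and Keleti [4] and Badger and Schul [2] gave dimension and packing criteria for maps defined on subsets of a cube. Sharp exponents for curves filling self-affine carpets were found by Badger and Vellis [3]. Most recently, building on Stong [15], Badger and Palmer [1] and Shchepin [14] solved Arnold's problem by attaining the critical exponent $m/n$ for maps of $[0,1]^m$ onto $[0,1]^n$. As far as we know, neither the optimal smoothness nor the critical case has been determined for the classes of Definition 1.

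We settle both for admissible cells, for all $m$ and all orders of smoothness (Theorem 1). For example, the region under a positive $\beta$-Hölder function of one variable is a $C^1$ image of the square if $\beta>1/2$. For $\beta=1/2$ it need not be even a Lipschitz image of the square.

Section 2 fixes the notation. Section 3 states the theorem and constructs the maps, and Section 4 proves that its conditions are necessary. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries and notation

### 2.1. Charts

Put $Q^m=[0,1]^m$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $[f]_\theta$ for the $\theta$-Hölder seminorm. The letters $C,c$ denote positive constants that may change from line to line.

**Definition 2.** Let $s=\kappa+\theta$, where $\kappa\ge0$ is an integer and $0<\theta\le1$. A map $g$ on $Q^m$ is of class $\mathrm{Lip}(s)$ if it is of class $C^\kappa$ and its *size*
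$$\|g\|=\sum_{1\le|\nu|\le\kappa}\sup|\partial^\nu g|+\sum_{|\nu|=\kappa}[\partial^\nu g]_\theta$$
is finite. For a given $s$, an *$m$-chart in $X$* is a $\mathrm{Lip}(s)$ map $Q^m\to X$. Charts *meet*, or *cover* a set, when their images do.

For $s\le1$, $\mathrm{Lip}(s)$ means $s$-Hölder. The classes decrease as $s$ grows. The image of a chart has diameter at most $C\|g\|$. Precomposition with a fixed smooth map multiplies the size by at most a constant.

We use the following result, which is classical for $m=1$.

**Theorem A** ([1, Corollary 1.2]; see also [14]). *For $1\le m\le j$ there is an $(m/j)$-Hölder map of $Q^m$ onto $Q^j$.*

### 2.2. Sequences of exponents

Put $b_j=\beta_{j+1}\cdots\beta_n$ for $1\le j<n$, and $b_n=1$. Define
$$d_1=1,\qquad e_k=d_{k-1}/\beta_k,\qquad d_k=\max(k,e_k).$$
Then $e_k=\max_{j<k}j/(\beta_{j+1}\cdots\beta_k)$, so that
$$e_n=\max_{j<n}j/b_j,\qquad d_n=\max_{j\le n}j/b_j .$$
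We also have
$$d_k\ge d_{k-1}+1,\qquad e_{k+1}\ge e_k+1. \tag{3}$$
Indeed, $d_2\ge2$. If $d_k\ge d_{k-1}+1$, then $e_{k+1}\ge(d_{k-1}+1)/\beta_k\ge e_k+1$, and hence $d_{k+1}\ge d_k+1$.

The map $x\mapsto(x_1,x_2-\sigma_2,\dots,x_n-\sigma_n)$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$ and preserves the type of a cell. In Section 3 we may therefore assume that
$$\varphi_k\le0\le\psi_k\qquad(2\le k\le n).$$
In particular, $D$ is connected.

## 3. The reduction to a cube

**Theorem 1.** *Let $1>\beta_2\ge\dots\ge\beta_n>0$, let $m\ge1$ be an integer and let $s>0$. Every admissible cell of type $(\beta_2,\dots,\beta_n)$ is the image of $Q^m$ under a $\mathrm{Lip}(s)$ map if and only if*

(A) *$m\ge n\min(s,1)$, and*

(B) *for each $j=1,\dots,n-1$ we have $s\le mb_j/j$, with strict inequality if $m>j$.*

*If* (A) *or* (B) *fails, some strict cell of this type is not such an image.*

Thus for $m\ge n$ the critical smoothness of the class is $m/e_n$, and it is not attained. For $m<n$ it is $m/d_n$. It is then attained exactly when $m$ is at most the smallest $j$ with $j/b_j=d_n$.

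### 3.1. Gluing charts

The next lemma uses the nested cubes of [9, 10], with a whole chart placed at each node.

**Lemma 1.** *Let $X$ be a compact subset of a Euclidean space and $s>0$.*

(a) *If $X$ is connected and covered by finitely many $m$-charts in $X$, it is the image of a single $m$-chart.*

(b) *Let $0<e<m/s$. For $i\ge0$, let $\mathcal S_i$ be a family of at most $C2^{ie}$ $m$-charts in $X$ of size at most $C2^{-i}$. Suppose that each member of $\mathcal S_{i+1}$ meets a member of $\mathcal S_i$. Then, for every $J\ge0$, the closure of the set covered by $\bigcup_{i\ge J}\mathcal S_i$ is covered by at most $C'2^{Je}$ $m$-charts in $X$ of size at most $C'2^{-J}$, where $C'$ does not depend on $J$.*

**Proof.** *Part 1. The basic map.* Fix a smooth $\chi:Q^m\to[0,1]$ that vanishes near $\partial Q^m$ and equals $1$ on the middle cube $[\frac13,\frac23]^m$. Fix a smooth surjection $\omega:Q^m\to Q^m$ that vanishes near $\partial Q^m$. Let $S_0$ be a homothety of $Q^m$ onto a cube $Q_0$ in the middle cube.

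Suppose that a chain of at most $N$ successively meeting charts of size at most $r$ starts with a chart covering a point $z$ and ends with a chart $g$. Follow the images of segments under these charts, using a fixed smooth change of time that is constant near the ends of each segment. This gives a path $\pi:[0,1]\to X$ from $z$ to $g(0)$ of size at most $Cr$. Put
$$h=\pi\circ\chi\ \text{ outside }Q_0,\qquad h=g\circ\omega\circ S_0^{-1}\ \text{ on }Q_0 .$$
Then $h$ is a chart in $X$ that covers the image of $g$. It equals $z$ near $\partial Q^m$, and it equals $g(0)$ on the middle cube outside $Q_0$. Its size is at most $Cr$, where $C$ depends only on $m,s,N,Q_0$ and the dimension of the target.

In (a), connectedness provides such a chain from a fixed point $z$ to each chart. Place rescaled copies of the maps $h$ on disjoint subcubes, and use the value $z$ elsewhere.

*Part 2. A forest with bounded branching.* For (b), choose $s<s'<m/e$. Put $\lambda=2^{-L/s'}$ and $B=\lceil2^{Le+1}\rceil$. Fix the integer $L$ so large that the middle cube contains disjoint closed cubes $Q_0,\dots,Q_B$ of side $\lambda$. Let $S_a$ be the homothety of $Q^m$ onto $Q_a$.

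The nodes of generation $l\ge0$ are the members of $\mathcal S_i$ with $J+lL\le i<J+(l+1)L$. There are at most $C2^{Je}(B/2)^l$ of them. Give each node of generation $l\ge1$ a parent of generation $l-1$, linked to it by a chain of $L+1$ charts of size at most $C2^{-J-lL}$.

For a node $v$, let
$$w(v)=\sum_{k\ge0}B^{-k}\,\#\{\text{descendants of }v\text{ at depth }k\}.$$
Then $1\le w(v)<\infty$, and the weights of the children of $v$ add up to $B(w(v)-1)\le B\lfloor w(v)\rfloor$. Replace each $v$ by $\lfloor w(v)\rfloor$ copies. The copies of its children can then be distributed so that no copy of $v$ receives more than $B$. The new forest has at most $C2^{Je}$ roots.

*Part 3. One chart for each tree.* Fix a tree. Let $g_v$ be the chart at the node $v$. Let $z_v$ be the value at $0$ of the chart of its parent, and put $z_v=g_v(0)$ at the root. Part 1 gives a map $h_v$ for $z_v$ and $g_v$. Put $S_v=\mathrm{id}$ at the root, and $S_v=S_u\circ S_a$ if $v$ is the $a$-th child of $u$, $1\le a\le B$. Extending each term by zero, define
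$$G=z_{\rm root}+\sum_v(h_v-z_v)\circ S_v^{-1}.$$
The terms of generation $l$ have disjoint supports. Their sum therefore has size and supremum norm at most
$$C2^{-J-lL}\lambda^{-ls}=C2^{-J}2^{-lL(1-s/s')}.$$
So the series converges in $\mathrm{Lip}(s)$, and $\|G\|\le C2^{-J}$.

If $v$ has generation $l$, the sum up to that generation equals $h_v\circ S_v^{-1}$ on $S_v(Q^m)$. Hence all partial sums, and $G$, take values in $X$. Later terms vanish on $S_v(Q_0)$, so $G$ covers the image of $g_v$. Finally, $G(Q^m)$ is compact. ∎

### 3.2. Below the critical exponent

**Theorem 2.** *Let $D$ be admissible, $s\ge1$, $m\ge n$ and $se_n<m$. For $0<r\le1$, the cell $D$ is covered by at most $Cr^{-d_n}$ $m$-charts in $D$ of size at most $r$.*

**Proof.** We use induction on $n$. The conclusion holds for $D_{n-1}$ with $m-1$ parameters. This is clear if $n=2$. If $n>2$, it follows from $se_{n-1}\le se_n-s<m-1$, by (3).

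Write $\beta=\beta_n$, $\psi=\psi_n$, $d=d_{n-1}$ and $e=e_n=d/\beta>1$. By symmetry it suffices to cover the part of $D$ where $0\le y\le\psi(x)$.

Let $\mathcal C_i$ be a cover of $D_{n-1}$ by at most $C2^{ie}$ $(m-1)$-charts of size at most $2^{-i/\beta}$. There is a constant $H$ such that $\psi$ oscillates by at most $H2^{-i}$ on the image $A_g$ of each $g\in\mathcal C_i$. Put
$$\mu_g=\min_{A_g}\psi,\qquad y_i(x)=(\psi(x)-H2^{-i})_+ .$$
The *slab*
$$A_g\times[(\mu_g-2H2^{-i})_+,\ \mu_g]$$
lies in $D$. It is the image of an $m$-chart of size at most $C2^{-i}$, obtained by using the last parameter for the vertical direction. It contains $\{x\}\times[y_{i-1}(x),y_i(x)]$ for every $x\in A_g$. In particular, each slab of level $i+1$ meets a slab of level $i$.

Fix $J$. By Lemma 1(b), the region $y_{J-1}(x)\le y\le\psi(x)$ is covered by $C2^{Je}$ charts of size at most $C2^{-J}$.

Put $I=\lceil\beta J\rceil\le J$. The charts of $\mathcal C_i$ have size at most $2^{-J}$ when $i\ge I$. The columns $A_g\times[0,\mu_g]$, $g\in\mathcal C_I$, cover the region $0\le y\le y_I(x)$, and there are at most $C2^{Jd}$ of them. Cut each column horizontally into $2^J$ equal pieces. Cut each slab of level $i$, $I<i<J$, into $2^{J-i}$ equal pieces. All these pieces are images of charts of size at most $C2^{-J}$, and they cover the remaining region.

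By (3) and $e>1$, the total number of charts is at most
$$C\Big(2^{Je}+2^{J(d+1)}+\sum_{i<J}2^{ie}2^{J-i}\Big)\le C2^{Jd_n}.$$
It remains to choose $J$ according to $r$. ∎

**Corollary 1.** *If $s<1$ and $sd_n<m$, every admissible cell is an $s$-Hölder image of $Q^m$.*

**Proof.** Apply Theorem 2 with smoothness $1$ and sufficiently many parameters. This gives covers $\mathcal C_i$ of $D$ by $C2^{id_n}$ Lipschitz charts of size at most $2^{-i}$.

For $g\in\mathcal C_{i+1}$, choose $g'\in\mathcal C_i$ meeting $g$, and join $g'(0)$ to $g(0)$ by a path in $D$ with Lipschitz constant at most $C2^{-i}$. For $g\in\mathcal C_0$, take the constant path at $g(0)$. Regard these paths as $s$-Hölder $m$-charts depending only on the first variable. They cover a dense subset of $D$. Apply Lemma 1(b) with $e=d_n$ and $J=0$, and then Lemma 1(a). ∎

### 3.3. At the critical exponent

At the critical exponent the series in Lemma 1 no longer converges. Instead we start from a parametrization of the graph of $\psi$ and make room for extra charts by opening points into balls.

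**Lemma 2.** *Let $u_i$ be countably many distinct points of $Q^j$. Let $0<h_i\le1$ and $\rho_i>0$ satisfy*
$$M:=\sup_{u\in\mathbb R^j}\ \sum_{i:\,|u-u_i|\le h_i}\rho_i/h_i<\infty .$$
*Then there is a $1$-Lipschitz surjection $\Pi:\mathbb R^j\to\mathbb R^j$ such that $\Pi^{-1}(Q^j)$ is bounded and each $\Pi^{-1}(u_i)$ contains a closed ball of radius $\rho_i$.*

**Proof.** With $t=|u-u_i|$, put $k_i(u)=-\frac{\rho_i}{2h_i}(h_i-t)_+^2$. Then
$$k_i(u)+\frac{\rho_i}{2h_i}t^2=\rho_it+\frac{\rho_i}{2h_i}(t-h_i)_+^2-\frac{\rho_ih_i}{2}.$$
The right side is convex in $u$, and it stays convex when $\rho_it$ is removed.

In a finite sum of the $k_i$, only the indices with $|u-u_i|\le h_i$ contribute near a given point $u$. So any such sum plus $M|u|^2/2$ is locally convex, hence convex. The series $\sum k_i$ converges pointwise, since $\sum|k_i|\le M/2$. Put
$$\Phi(u)=\sum_ik_i(u)+\tfrac{M+1}2|u|^2 .$$
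Then $\Phi-|u|^2/2$ is convex. By the same argument, $\Phi-\rho_i|u-u_i|$ is convex on the ball $|u-u_i|<h_i$. Hence the subdifferential $\partial\Phi(u_i)$ contains a closed ball of radius $\rho_i$.

Let $\Pi(v)$ be the unique minimizer of $\Phi(u)-\langle v,u\rangle$. This is a proximal map, so it is $1$-Lipschitz, and $\Pi^{-1}(u)=\partial\Phi(u)$ (see [13, §31]). These subdifferentials are nonempty and are bounded on bounded sets. ∎

**Theorem 3.** *Let $X$ be the image of $Q^j$ under an $a$-Hölder map $G$, where $0<a\le1$. Let $\psi:X\to[0,\infty)$ be $\beta$-Hölder with $0<\beta\le j/(j+1)$. Then $X^+=\{(x,y):x\in X,\ 0\le y\le\psi(x)\}$ is an $a\beta$-Hölder image of $Q^j$.*

**Proof.** Extend $G$ to $\mathbb R^j$ by composing it with the projection onto $Q^j$. Put $\gamma=a\beta$ and $f=\psi\circ G$, so that $f$ is $\gamma$-Hölder.

*Part 1. Boxes.* For a dyadic cube $q\subset Q^j$ of side $h$, put $\mu_q=\min_qf$. If $q$ has parent $\hat q$, then $0\le\mu_q-\mu_{\hat q}\le Ch^\gamma$. When this difference is positive, divide $q\times[\mu_{\hat q},\mu_q]$ into at most $Ch^{\gamma-a}$ boxes $B=q\times[y',y'']$ with $0<y''-y'\le h^a$. These boxes and the bottom box $Q^j\times[0,\mu_{Q^j}]$ have dense union in
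$$R=\{(u,y):u\in Q^j,\ 0\le y\le f(u)\}.$$

Choose numbers $y_B\in(y',y'')$, different for different boxes. Travel along the segment from the centre of $q$ to a minimum point of $f$ on $\hat q$, and stop at the first point $u_B$ where $f=y_B$. The points $u_B$ are distinct. The segment travelled, placed at height $y_B$, lies in $R$ and joins $B$ to $(u_B,y_B)$. Let $\Gamma_B$ be the union of $B$ and this segment.

In the coordinates $((u-u_B)/h,\ (y-y_B)/h^a)$, the set $\Gamma_B$ consists of a box and a segment of bounded dimensions. By Theorem A and Part 1 of Lemma 1, it is the image of the unit ball of $\mathbb R^j$ under a $j/(j+1)$-Hölder map that has bounded seminorm and vanishes on the sphere. Since $\gamma\le\beta\le j/(j+1)$, this map is also $\beta$-Hölder and $\gamma$-Hölder.

Put $\rho_B=h^{1/\beta}$, so that $\rho_B^\beta=h$ and $\rho_B^\gamma=h^a$. Rescaling gives a map $(U_B,Y_B)$ of a ball of radius $\rho_B$ onto $\Gamma_B$. It equals $(u_B,y_B)$ on the sphere, and
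$$[U_B]_\beta+[Y_B]_\gamma\le C. \tag{4}$$

*Part 2. Insertion.* For a given $u$ and $h$, at most $Ch^{\gamma-a}$ boxes of base side $h$ satisfy $|u-u_B|\le h$. The sum in Lemma 2, with $h_B=h$, is therefore at most
$$C\sum_{h\text{ dyadic}}h^{\gamma-a+1/\beta-1}=C\sum_{h\text{ dyadic}}h^{(1-\beta)(1/\beta-a)}<\infty .$$
We obtain $\Pi$ and disjoint balls of radii $\rho_B$ on which $\Pi=u_B$. Define $(U,Y)$ to be a translate of $(U_B,Y_B)$ on the ball of $B$, and $(\Pi,f\circ\Pi)$ outside these balls.

The modifications have disjoint supports and vanish on the spheres. By (4), $U$ is $\beta$-Hölder and $Y$ is $\gamma$-Hölder on a cube containing $\Pi^{-1}(Q^j)$. Also $0\le Y\le f\circ U$, and the image of this cube is compact and contains every box $B$.

Thus $(G\circ U,Y)$ is a $\gamma$-Hölder map into $X^+$ that covers the part above height $\min\psi$. Theorem A and $G$ give a second such map, onto $X\times[0,\min\psi]$. Lemma 1(a) joins the two. ∎

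### 3.4. Proof of sufficiency in Theorem 1

If $s\ge1$, conditions (A) and (B) give $m\ge n$ and $se_n<m$. Apply Theorem 2 with $r=1$, and then Lemma 1(a).

If $s<1$, they give $sd_n\le m$. By Corollary 1, only the case $sd_n=m$ remains. Let $j\le n$ be the smallest index with $j/b_j=d_n$. Then $m\le j$: this follows from (B) if $j<n$, and from $m=sn$ if $j=n$.

If $j>1$, the minimality of $j$ gives $e_j<j$. The case $s=1$, already proved, then shows that $D_j$ is a Lipschitz image of $Q^j$. For $j=1$ this is obvious.

If $j<n$, the inequality $j/b_j\ge(j+1)/b_{j+1}$ gives $\beta_{j+1}\le j/(j+1)$. Hence $\beta_k\le j/(j+1)$ for all $k>j$. For $k=j+1,\dots,n$, apply Theorem 3 to $\psi_k$ and to $-\varphi_k$, and join the two halves by Lemma 1(a).

In all cases $D$ is a $b_j$-Hölder image of $Q^j$. Composing with the map of Theorem A gives the exponent $mb_j/j=s$. ∎

## 4. Cells that cannot be parametrized

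### 4.1. A cell with many teeth

Fix $1\le j<n$ and write $b=b_j$. We take $D_j=Q^j$ and $\varphi_k=0$ for all $k$. For $k\ge j+2$, the function $\psi_k$ will be a nondecreasing function of $x_{k-1}$ alone. The projection onto the coordinates $x=(x_1,\dots,x_j)$ and $x_n$ then maps $D$ onto
$$E=\{(x,y):x\in Q^j,\ 0\le y\le\Psi(x)\},\qquad\Psi=\psi_n\circ\dots\circ\psi_{j+1}.$$

Take $K_l=\big\lceil\big((l+l_0)\log^2(l+l_0)\big)^{b/(1-b)}\big\rceil$ for $l\ge1$. If $l_0$ is large, then $K_l\ge2$ and
$$\sum_lK_l^{1-1/b}<\frac1{2j},\qquad\sum_lK_l^{1-1/s}=\infty\quad\text{for every }s>b. \tag{5}$$

For a cube $q\subset Q^j$ of side $\delta$, put $t_q(x)=2\operatorname{dist}(x,\partial q)/\delta\in[0,1]$. For $K=K_l$, define the *shells*
$$W_{q,i}=\{x\in q:\ i/K\le t_q(x)\le i/K+(2K)^{-1/b}\},\qquad0\le i<K.$$

**Lemma 3.** *There is a strict cell of the above form and of type $(\beta_2,\dots,\beta_n)$, together with numbers $\delta_l\to0$, $r_l=\delta_l^{\,b}$, families $\mathcal Q_l$ and increasing homeomorphisms $P_l$ of $[0,1]$, with the following properties.*

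(i) *$\mathcal Q_l$ consists of at least $\delta_l^{-j}/4\ge2$ cubes of side $\delta_l$ with disjoint interiors. They avoid the shells of all cubes of earlier generations.*

(ii) *$P_l$ maps $[i/K_l,\ i/K_l+(2K_l)^{-1/b}]$ onto $[i/K_l,\ (i+\frac12)/K_l]$ for $0\le i<K_l$.*

(iii) *For each $q\in\mathcal Q_l$ there is a number $y_q$ such that*
$$|\Psi(x)-y_q-r_lP_l(t_q(x))|\le\frac{r_l}{16K_l}\qquad(x\in q).$$

(iv) *$2r_{l'}\le r_l/(16K_l)$ for $l'>l$.*

**Proof.** Start with $\psi_{j+1}=1$, and with $\psi_k(t)=2-e^{-t}$ on $[0,\infty)$ for $k\ge j+2$. Each stage adds nonnegative Lipschitz functions to them and keeps $\psi_{j+2},\dots,\psi_n$ strictly increasing. We describe stage $l$, writing $K=K_l$.

*Part 1. Flattening.* The shells of generation $l'$ have total measure at most $jK_{l'}^{1-1/b}$. By (5), the open set $U$ obtained from $(0,1)^j$ by removing all earlier shells has $|U|>1/2$.

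The function $S(t)=t+M^{-1}\operatorname{dist}(Mt+\tau,\mathbb Z)$ is constant on half of each period. Averaging over $\tau\in[0,1]$, we find $\tau$ such that $S\circ\psi_{j+1}$ is locally constant, with values in a finite set $Z_{j+1}$, on an open set $V\subset U$ with $|V|>1/4$. Replace $\psi_{j+1}$ by $S\circ\psi_{j+1}$. The change has Lipschitz constant bounded independently of $M$, and supremum norm at most $1/M$. For large $M$ it is therefore as small as we wish in the $\beta_{j+1}$-Hölder norm.

*Part 2. Profiles.* Put $w_n=1/(2K)$ and $w_{k-1}=w_k^{1/\beta_k}$, so that $w_j=(2K)^{-1/b}$. For $j<k\le n$, let $p_k$ be the piecewise affine function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and has the nodes
$$p_k(i/K)=i/K,\qquad p_k(i/K+w_{k-1})=i/K+w_k\qquad(0\le i<K).$$
An interval of length $\eta\le1/K$ meets at most two steep pieces. Each contributes at most $\eta^{\beta_k}$ to the increment of $p_k$, and elsewhere the slope is at most $1$. Also $0\le p_k(t)-t\le1/(2K)$ on $[0,1]$. Hence $[p_k]_{\beta_k}\le3$. The function $P_l=p_n\circ\dots\circ p_{j+1}$ satisfies (ii).

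*Part 3. Teeth.* For small $\delta$, the set $V$ contains a family $\mathcal Q_l$ as in (i). Put $\varrho_j=\delta$ and $\varrho_k=\varrho_{k-1}^{\beta_k}$, so that $\varrho_n=\delta^b$. On each $q\in\mathcal Q_l$, add $\varrho_{j+1}p_{j+1}(t_q(x))$ to $\psi_{j+1}$. Then, successively for $k=j+2,\dots,n$, add
$$\varrho_k\sum_{z\in Z_{k-1}}p_k\big((t-z)/\varrho_{k-1}\big)$$
to $\psi_k(t)$, and let $Z_k$ be the image of $Z_{k-1}$ under the new $\psi_k$.

The old $\psi_k$ are strictly increasing, so the points of each $Z_k$ stay a fixed distance apart as $\delta\to0$. Consequently, for small $\delta$, each added function has $\beta_k$-Hölder seminorm at most $12$, and its supremum norm tends to $0$.

The old $\psi_k$ are also Lipschitz. So for $k\ge j+2$, $z\in Z_{k-1}$ and $0\le t\le2$, the new functions satisfy
$$\psi_k(z+\varrho_{k-1}t)=\psi_k(z)+\varrho_k\big(p_k(t)+O(\varrho_{k-1}/\varrho_k)\big).$$
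The error tends to $0$ with $\delta$. Composing these formulas, we find that the new $\Psi$ equals $y_q+\delta^b\big(P_l(t_q(x))+o(1)\big)$, uniformly in $x\in q$ and $q\in\mathcal Q_l$. Choose $\delta=\delta_l$ so small that the $o(1)$ term is at most $1/(32K)$ in absolute value and (iv) holds.

*Part 4. The limit.* Let $f$ be Lipschitz and $\beta$-Hölder, and let $[g]_\beta\le12$. Treating short and long distances separately gives
$$[f+g]_\beta\le\max([f]_\beta,12)+2^{-l}$$
as soon as $\sup|g|$ is small enough. We can thus choose $M$ and $\delta$ at each stage so that the $\psi_k$ converge uniformly with bounded $\beta_k$-Hölder seminorms. We can also require that all stages after the $l$-th change $\Psi$ by at most $r_l/(32K_l)$ in total. This gives (iii). The limits satisfy $\psi_k\ge1$, so the cell is strict. ∎

### 4.2. Counting peaks

The next lemma combines Yomdin's polynomial approximation method [17] with a density argument of the kind used by Bates [5].

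**Lemma 4.** *Let $s>1$ and let $f:Q^m\to\mathbb R$ be of class $\mathrm{Lip}(s)$. Let $N(r)$ be the largest number of disjoint relatively open sets $O_i\subset Q^m$, with points $v_i\in O_i$, such that $f\le f(v_i)$ on $O_i$ and $f\le f(v_i)-r$ on the relative boundary $\partial O_i$. Then $N(r)=o(r^{-m/s})$ as $r\to0$.*

**Proof.** *Part 1.* On a subcube $A$ of side at most $cr^{1/s}$, the function $f$ is within $r/8$ of a polynomial $T$ of degree at most $\kappa$. Let $Z$ be the set of local maximizers of $T|_A$. These sets form a semialgebraic family, so $Z$ has at most $N_0(m,s)$ components [8, Chapter 3, (3.6)]. A function has only countably many local maximum values, so $T$ is constant on each component.

Suppose that $v_i\in A$. The maximum of $T$ on $\overline{O_i}\cap A$ is at least $f(v_i)-r/8$, whereas $T\le f(v_i)-7r/8$ on $\partial O_i\cap A$. Hence $O_i$ contains a whole component of $Z$. So $A$ contains at most $N_0$ of the points $v_i$.

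*Part 2.* The gradient of a $C^1$ function vanishes at the density points of its zero set. By induction, all derivatives of $f$ of orders $1,\dots,\kappa$ vanish on a subset $A'$ of full measure in $\{\nabla f=0\}$. At a density point $v$ of $A'$, Taylor's formula gives
$$|\nabla f(v+u)|\le C\operatorname{dist}(v+u,A')^{s-1}=o(|u|^{s-1}).$$
Thus, at almost every $v$, either $\nabla f(v)\ne0$ or $f(v+u)-f(v)=o(|u|^s)$.

*Part 3.* Fix $L>1$, and divide $Q^m$ into equal cubes of side between $Lr^{1/s}$ and $2Lr^{1/s}$. Call a cube *bad* if it contains two or more of the $v_i$.

Almost every $v$ lies in no bad cube once $r$ is small. In the first case of Part 2, $f$ has no local maximum near $v$. In the second, $f$ oscillates by less than $r$ on any cube containing $v$, so such a cube lies in $O_i$ if it contains $v_i$. By dominated convergence, the total volume of the bad cubes tends to $0$.

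By Part 1, each cube contains at most $CL^m$ of the points. Therefore $\limsup N(r)r^{m/s}\le L^{-m}$, and $L$ is arbitrary. ∎

### 4.3. Proof of necessity in Theorem 1

The cube $Q^n$ is a strict cell of every type, so (A) follows by comparing Hausdorff dimensions.

Suppose that (B) fails for some $j$, and take the cell of Lemma 3. If it is a $\mathrm{Lip}(s)$ image of $Q^m$, there is a $\mathrm{Lip}(s)$ surjection $\Lambda=(X,Y):Q^m\to E$. Decreasing $s$ if necessary, we may assume one of the following:

1. $m\le j$ and $mb/j<s\le1$;
2. $m>j$ and $s=mb/j\le1$;
3. $m>j$ and $s=mb/j>1$.

For $q\in\mathcal Q_l$ write $r=r_l$ and $K=K_l$. Let $v_q$ be a preimage of a highest point of $E$ over $q$. By (iii),
$$Y(v_q)\ge y_q+\tfrac{15}{16}r,\qquad Y\le y_q+\frac r{16K}\ \text{ wherever }X\in\partial q. \tag{6}$$

*Case 1.* Whenever $s\le1$, there is a cube $A_q\subset Q^m$ of side $\rho=cr^{1/s}$, containing $v_q$, on which $Y>y_q+3r/4$. Here $c$ does not depend on $q$ or $l$. By (6) and connectedness, $X(A_q)$ lies in the interior of $q$. So the cubes $A_q$, $q\in\mathcal Q_l$, are disjoint. It follows that $\delta_l^{-j+mb/s}$ is bounded, which contradicts $s>mb/j$.

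*Case 2.* For $q\in\mathcal Q_l$ and $0\le i<K/2$, define the *neck*
$$N_{q,i}=\Big\{(x,y)\in E:\ x\in q,\ \ \frac{i+1/8}K<\frac{y-y_q}r<\frac{i+3/8}K\Big\}.$$
By (iii), it lies over the interior of $q$. Hence the necks of one generation are disjoint.

Suppose that a point $(x,y)\in N_{q,i}$ also belongs to a neck of a later generation $l'$. Then $0\le\Psi(x)-y\le2r_{l'}\le r/(16K)$, and (iii) gives
$$i/K<P_l(t_q(x))<(i+\tfrac12)/K .$$
By (ii), $x\in W_{q,i}$, contrary to (i). Thus all the necks are pairwise disjoint.

Choose another cube $q'\in\mathcal Q_l$. With the notation of Case 1, $A_{q'}$ is a translate $A_q+\xi$. The lines of direction $\xi$ that meet $A_q$ have a cross-section of $(m-1)$-dimensional measure at least $\rho^{m-1}/\sqrt m$.

On each such line, travel from $A_q$ to $A_{q'}$. The point $X$ must leave the interior of $q$. By (6), before it does so, $Y$ descends through the whole height range of $N_{q,i}$, which has length $r/(4K)$. As $Y$ is $s$-Hölder, the line meets $\Lambda^{-1}(N_{q,i})$ in a segment of length at least $c(r/K)^{1/s}$. Fubini's theorem gives
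$$|\Lambda^{-1}(N_{q,i})|\ge c\,r^{m/s}K^{-1/s}=c\,\delta_l^{\,j}K^{-1/s}.$$
Summing over $i$, $q$ and $l$, we obtain $1\ge c\sum_lK_l^{1-1/s}$. Since $s>b$, this contradicts (5).

*Case 3.* Apply Lemma 4 to $f=Y$, with the sets $O_q=X^{-1}(\operatorname{int}q)$ and the points $v_q$. By (6),
$$N(r_l/2)\ge\delta_l^{-j}/4=r_l^{-m/s}/4$$
for all $l$, a contradiction. ∎

## 5. Examples

**Corollary 2.** *Let $p\ge1$ be an integer. The least $m$ for which every admissible cell of a given type is a $C^p$ image of $Q^m$ is*
$$m=\max\big(n,\ \lfloor pe_n\rfloor+1\big).$$
*For $p=1$ the same number is optimal for Lipschitz maps, and it equals $n$ if and only if $\beta_n>1-1/n$.*

**Proof.** We have $\mathrm{Lip}(s)\subset C^p\subset\mathrm{Lip}(p)$ for $s>p$. For $s\ge1$, the conditions of Theorem 1 read $m\ge n$ and $m>se_n$. This gives the formula.

If $e_n<n$, then $(n-1)/\beta_n<n$. Conversely, if $\beta_n>1-1/n$, then $\beta_k>(k-1)/k$ for all $k$. Hence $b_j>j/n$ for all $j<n$, that is, $e_n<n$. ∎

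Table 1 lists some values. They concern whole classes, and a particular region may need fewer parameters.

| $n$ | Type | Test problems of [12] of this type | $e_n$ | $m$ for $C^1$ | $m$ for $C^2$ |
|---|---|---|---|---|---|
| 2 | $2/3$ | none | $3/2$ | 2 | 4 |
| 2 | $1/2$ | 4, 5, 6 | 2 | 3 | 5 |
| 2 | $1/3$ | 1, 3 | 3 | 4 | 7 |
| 3 | $(1/2,1/2)$ | 2 | 4 | 5 | 9 |

Table 1: *Least number of parameters for the class of admissible cells*

**Example 1.** Take $m=2$, $n=3$ and $\beta_2=\beta_3=\beta$. This is Arnold's problem with an admissible cell in place of the cube. The critical exponent of the class is
$$\tfrac23\ \text{ if }\beta\ge\tfrac23,\qquad\beta\ \text{ if }\tfrac12<\beta<\tfrac23,\qquad2\beta^2\ \text{ if }\beta\le\tfrac12 .$$
It is attained in the first two ranges and is not attained in the third.

**Example 2.** Let $\Omega\subset\mathbb R^n$ be a bounded connected open set that is locally, after rotation, the subgraph of a $\beta$-Hölder function, $0<\beta<1$. Then $\overline\Omega$ is a $\mathrm{Lip}(s)$ image of $Q^m$ whenever $m\ge n$ and $1\le s<m\beta/(n-1)$.

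Indeed, $\overline\Omega$ is a finite union of cubes and rotated strict cells with rectangular bases. For these cells we may take $\beta_2,\dots,\beta_{n-1}$ so close to $1$ that $e_n=(n-1)/\beta$. Apply Theorem 1 and Lemma 1(a).

**Remark 1.** Admissibility cannot simply be dropped. If $\varphi_2=\psi_2$ is nowhere differentiable, the planar cell contains no nonconstant rectifiable curve, so it is not a Lipschitz image of any cube. The existence of cells that cannot be densified by rectifiable curves was already noted in [12].

**Remark 2.** If $\Lambda:Q^m\to D$ is a Lipschitz surjection, problem (1) is equivalent to minimizing $F\circ\Lambda$ on $Q^m$, and $F\circ\Lambda$ has the same Hölder exponent as $F$. Moreover, $\Lambda$ carries an $\alpha$-dense curve of the cube to a $C\alpha$-dense curve of $D$, and multiplies its length by at most $C$. Our maps are constant on some open sets, so they can create local minimizers (compare [11]). They are suited to covering methods rather than to local descent.

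## 6. Conclusion

For admissible cells with nonincreasing exponents, the loss of regularity in the substitution of [12] can be avoided. With $m\ge n$ parameters, the whole class can be parametrized with any smoothness $s<m/e_n$, and with no larger or equal value. With fewer parameters, Theorem 1 gives the critical Hölder exponent and decides when it is attained.

These are existence results. We have not optimized the constants or tested the maps numerically. We also leave open whether the same smoothness can be reached by maps that create no new local minimizers.
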